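# Defeasible Modalities: A Simpler Proof of Tableau Soundness and Completeness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Defeasible modalities quantify over the most preferred of the accessible worlds. Britz and Varzinczak's main theorem about them states that their tableau calculus is sound and complete for the class of all preferential Kripke models. We give a short, self-contained proof of this theorem for the unchanged calculus. The simplification is that labels can be interpreted as worlds without respecting the preference order. This removes the case analysis on the splitting rule for possibility, and the order is needed only to supply a minimal successor wherever there is a successor. As by-products we obtain, for the same class of models, a calculus without modal splitting and a Hilbert system without a modality for preference.

## 1. INTRODUCTION AND MOTIVATION

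Preferential semantics in the style of Kraus et al. [7] orders situations by how normal they are. Britz and Varzinczak [2] combine such an order with the accessibility relations of a Kripke model. One can then distinguish what holds after every execution of an action from what holds after its most normal executions. For instance, posting a letter normally leads to its delivery, although some letters are lost.

The main result of their paper [2, Theorem 2] is the soundness and completeness of a tableau calculus for this logic. The distinctive rule of the calculus is the one for classical possibility. It creates a witness and then splits the branch: on the left the witness is minimal among its siblings, and on the right a second, minimal successor is placed strictly below it. The rule is presented as reasoning by cases, and the original soundness argument follows these cases.

In this paper we show that the cases are unnecessary. Formulae depend on which successors are minimal, but not on which successor lies below which. An interpretation of labels as worlds therefore has to preserve only the relations 'successor' and 'minimal successor'. With this weaker requirement, *the right alternative always works*: send the witness to any suitable successor, and its companion to any minimal one. The two worlds may be incomparable or even equal. The same point of view lets us treat classical and defeasible necessity together in both halves of the proof.

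We fix the semantics in Section 2 and state the calculus and the theorem in Section 3. Section 4 draws two consequences of the proof. Section 5 compares it with earlier work, and Section 6 concludes. The proofs are in the Appendix. That of the main theorem uses no external result.

## 2. MODAL PREFERENTIAL SEMANTICS

The language and semantics are those of [2]. Given a set $\mathcal{P}$ of atoms and indices $1\le i\le k$, the language $\widetilde{\mathcal{L}}$ is generated by

$$\alpha ::= p \mid \neg\alpha \mid \alpha\wedge\alpha \mid \Box_i\alpha \mid \widetilde{\Box}_i\alpha .$$

Here $\widetilde{\Box}_i$ is defeasible necessity (the 'flag'). As in the rules of [2], the duals $\Diamond_i$ and $\widetilde{\Diamond}_i$ are expressed as $\neg\Box_i\neg$ and $\neg\widetilde{\Box}_i\neg$. The formula $\bot$ abbreviates $p\wedge\neg p$ for a fixed atom $p$.

DEFINITION 1. *A preferential Kripke model is a tuple $\mathscr{P}=\langle W,R,V,\prec\rangle$ consisting of a non-empty set $W$, binary relations $R=\langle R_1,\ldots,R_k\rangle$ on $W$, a valuation $V:W\times\mathcal{P}\to\{0,1\}$, and a well-founded strict partial order $\prec$ on $W$.*

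We write $R_i(w)$ for the set of $R_i$-successors of $w$, and $\min_\prec X$ for the set of $x\in X$ such that no $y\in X$ has $y\prec x$. A *box*, denoted $O$, is any of the operators $\Box_i$ and $\widetilde{\Box}_i$. Each box has its own successor sets:

$$R_{\Box_i}(w):=R_i(w),\qquad R_{\widetilde{\Box}_i}(w):=\min\nolimits_\prec R_i(w).$$

DEFINITION 2. *In a model $\mathscr{P}$, we have $w\Vdash p$ if and only if $V(w,p)=1$. The connectives $\neg$ and $\wedge$ are classical, and $w\Vdash O\beta$ if and only if $v\Vdash\beta$ for all $v\in R_O(w)$.*

A formula is *satisfiable* if it holds at some world of some model, and *valid* if its negation is not satisfiable.

Since $\prec$ is well-founded, for all $w$ and $i$ we have

$$R_{\widetilde{\Box}_i}(w)\subseteq R_{\Box_i}(w),\qquad\text{and}\qquad R_{\Box_i}(w)\neq\emptyset\ \text{ implies }\ R_{\widetilde{\Box}_i}(w)\neq\emptyset. \tag{1}$$

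Soundness will use nothing else about the order.

## 3. TABLEAU SYSTEM

We now recall the calculus of [2, Section 6]. A *labeled formula* is an expression $n::\beta$ with $n\in\mathbb{N}$ and $\beta\in\widetilde{\mathcal{L}}$.

DEFINITION 3. *A branch $\langle\mathcal{S},\Sigma,\prec\rangle$ consists of a set $\mathcal{S}$ of labeled formulae and binary relations $\Sigma_1,\ldots,\Sigma_k$ and $\prec$ on labels. It is closed if $\mathcal{S}$ contains some $n::\bot$, and open otherwise.*

We write $n\xrightarrow{i}m$ for $m\in\Sigma_i(n)$. As for models, we put $\Sigma_{\Box_i}(n):=\Sigma_i(n)$ and $\Sigma_{\widetilde{\Box}_i}(n):=\min_\prec\Sigma_i(n)$.

The rules are in Figure 1. A rule is applicable to a branch on which its numerator holds. Applying it replaces the branch by one extension for each alternative in the denominator.

$$(\bot)\ \frac{n::\beta,\ \ n::\neg\beta}{n::\bot}\qquad(\neg)\ \frac{n::\neg\neg\beta}{n::\beta}\qquad(\wedge)\ \frac{n::\beta\wedge\gamma}{n::\beta,\ \ n::\gamma}\qquad(\vee)\ \frac{n::\neg(\beta\wedge\gamma)}{n::\neg\beta\ \mid\ n::\neg\gamma}$$

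$$(\Box_i)\ \frac{n::\Box_i\beta\ ;\ n\xrightarrow{i}m}{m::\beta}\qquad\quad(\widetilde{\Box}_i)\ \frac{n::\widetilde{\Box}_i\beta\ ;\ n\xrightarrow{i}m,\ m\in\min_\prec\Sigma_i(n)}{m::\beta}$$

$$(\widetilde{\Diamond}_i)\ \frac{n::\neg\widetilde{\Box}_i\beta}{m::\neg\beta\ ;\ \Gamma_1}\qquad\quad(\Diamond_i)\ \frac{n::\neg\Box_i\beta}{m::\neg\beta\ ;\ \Gamma_1\ \mid\ m::\neg\beta\ ;\ \Gamma_2}$$

$$\Gamma_1=\{n\xrightarrow{i}m,\ m\in\min\nolimits_\prec\Sigma_i(n)\}$$

$$\Gamma_2=\{n\xrightarrow{i}m,\ n\xrightarrow{i}m',\ m'\prec m,\ m'\in\min\nolimits_\prec\Sigma_i(n)\}$$

**Figure 1: The rules of Britz and Varzinczak. In $(\widetilde{\Diamond}_i)$ and $(\Diamond_i)$, the labels $m$ and $m'$ are fresh and distinct.**

The minimality conditions can be read as declarations recorded on the branch, or as statements about its current relation $\prec$. Lemma 1 in the Appendix shows that the two readings agree.

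DEFINITION 4. *Let $\mathcal{T}^0=\{\langle\{0::\alpha\},\emptyset,\emptyset\rangle\}$, and let each $\mathcal{T}^{j+1}$ result from applying a rule to a branch of $\mathcal{T}^j$. The sequence may be finite or infinite. A path is a chain of branches $B^j\in\mathcal{T}^j$ in which $B^{j+1}$ is one of the replacements of $B^j$ if that branch is expanded, and is $B^j$ otherwise. The tableau for $\alpha$ given by the sequence is its limit, the set of unions of its paths. It is open if it has an open branch, and closed otherwise.*

As in [2], tableaux are assumed to be *fair*: along each path, every rule instance that becomes applicable is eventually applied. An instance may be skipped if one of its alternatives is already present, with existing labels in place of the fresh ones. Every formula has a tableau, since the finitely many instances arising at each stage can be queued.

THEOREM 1. *Let $\alpha\in\widetilde{\mathcal{L}}$ and let $\mathcal{T}$ be any fair tableau for $\alpha$. Then $\mathcal{T}$ is open if and only if $\alpha$ is satisfiable in a preferential Kripke model. Hence a formula is valid if and only if some (equivalently, every) fair tableau for its negation is closed.*

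PROOF. See Appendix A.1. □

To illustrate the idea, take $\alpha=\neg\Box p$ and the model with a single reflexive world $w$, where $p$ is false and $\prec$ is empty. The right alternative of $(\Diamond)$ gives label $0$ two successors, with $1::\neg p$ and $2\prec 1$. No map from this branch to the model preserves $\prec$. Yet sending all three labels to $w$ makes every labeled formula true, takes successors to successors, and takes minimal successors to minimal successors. These properties suffice for all later rule applications.

## 4. TWO CONSEQUENCES

The results of this section are not needed for Theorem 1. The first reflects the fact that its soundness proof never takes the left alternative of $(\Diamond_i)$.

COROLLARY 1. *Theorem 1 also holds for the calculus in which the left alternative of $(\Diamond_i)$ is deleted, so that only $(\vee)$ splits branches.*

PROOF. See Appendix A.2. □

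In [2, Section 4], a Hilbert-style account of the link between $\Box_i$ and $\widetilde{\Box}_i$ is left open, and is expected to require a modality for $\prec$. For the validities of $\widetilde{\mathcal{L}}$, it is enough to transcribe (1).

COROLLARY 2. *The $\widetilde{\mathcal{L}}$-formulae valid in all preferential Kripke models are exactly those derivable, by modus ponens and necessitation for every box, from instances of propositional tautologies and of the schemata*

$$O(\beta\to\gamma)\to(O\beta\to O\gamma),\qquad \Box_i\beta\to\widetilde{\Box}_i\beta,\qquad \widetilde{\Box}_i\bot\to\Box_i\bot .$$

PROOF. See Appendix A.2. □

## 5. DISCUSSION AND RELATED WORK

The closest work is Britz and Varzinczak's own proof [2, Appendix A.3]. Its soundness half considers the conjunction of the formulae at each label and transfers unsatisfiability backwards, using necessitation. For $(\Diamond_i)$ it distinguishes the two alternatives and, within the second, the two new labels. Our proof uses neither the conjunctions nor necessitation, and it follows a single alternative.

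That argument also treats only the two rules that create labels, and the remaining rules need more than satisfiability label by label. For example, on the left branch for $\widetilde{\Box}p\wedge\neg\Box p$, each label carries a satisfiable set of formulae until $(\widetilde{\Box})$ adds $1::p$ to $1::\neg p$. Our proof covers all the rules.

The standard tool for this is a map from labels to worlds, as in Fitting's treatment of prefixed tableaux [4]; see also Goré [5]. We borrow it. Applied directly, it would require the map to preserve everything recorded on the branch, including $\prec$. One would then ask whether the witness world is minimal and, if it is not, use smoothness to find a minimal successor below it. Our contribution is to drop the preservation of $\prec$. This removes a clause of the invariant, the case distinction, and all use of smoothness or transitivity. Corollaries 1 and 2 depend on exactly this change.

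For completeness we use the same construction as [2], which is the classical argument of Hintikka [6] and Smullyan [9]. The gain here is modest: its four modal cases become two, because $R_O=\Sigma_O$ holds for every box by definition.

Reading a defeasible box as a classical box over minimal elements is not new. Leisegang et al. [8, Definition 6 and Proposition 6] do so in a translation for defeasible standpoint logic. Here that reading determines what an interpretation of a branch must preserve. The validity of the schemata in Corollary 2 was already observed in [2].

Britz and Varzinczak develop their framework further in a journal article [3], and a related calculus for standpoint logic appears in [8]. Our detailed comparison is with the proof printed in [2], and we have not examined the tableau proofs of these later papers.

## 6. CONCLUSION AND FUTURE WORK

We have proved the tableau calculus for defeasible modalities sound and complete over all preferential Kripke models. The proof consists of one observation about fresh labels and two short inductions, and it needs no termination argument.

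The argument relies on the language referring to the order only through minimal successors. Defeasible conditionals [2, Section 7] also compare worlds that need not have a common predecessor, and they are outside the scope of the theorem. It would be interesting to determine how much of the order an interpretation of labels must preserve in their presence, or over restricted classes of frames.

# APPENDIX

## A. PROOFS OF MAIN RESULTS

### A.1 Proof of Theorem 1

LEMMA 1. *On every branch, at a finite stage or in the limit, $\prec$ is a well-founded strict partial order. A member of $\Sigma_i(n)$ is minimal in that set if and only if the rule creating it declared it so.*

PROOF. A label receives an incoming edge only when it is created. The relation $\prec$ grows only through $\Gamma_2$, by a pair $m'\prec m$ of distinct fresh labels in the same set $\Sigma_i(n)$. Thus $x\prec y\prec z$ never holds, which gives irreflexivity, transitivity and well-foundedness. The non-minimal successors are exactly the upper labels $m$ of these pairs, and these are exactly the successors not declared minimal. □

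**Soundness.** Suppose $w\Vdash\alpha$ in some model. Say that a map $f$ from the labels of a branch to the worlds of this model *realizes* the branch if

- (F) $n::\beta\in\mathcal{S}$ implies $f(n)\Vdash\beta$;
- (E) $m\in\Sigma_O(n)$ implies $f(m)\in R_O(f(n))$, for every box $O$.

The map $0\mapsto w$ realizes the initial branch. We show that applying a rule to a branch realized by $f$ yields at least one realized branch. By Lemma 1, existing successors keep their status as minimal or non-minimal, so (E) needs checking only for fresh labels.

- *Boolean rules.* By (F), Rule $(\bot)$ is not applicable. For $(\neg)$, $(\wedge)$ and $(\vee)$, keep $f$ and take an alternative that is true at $f(n)$.

- *Rules for $n::O\beta$.* These add $m::\beta$ with $m\in\Sigma_O(n)$. By (F) and (E), $f(m)\Vdash\beta$.

- *Rules for $n::\neg O\beta$.* By (F), we can choose $f(m)\in R_O(f(n))$ with $f(m)\Vdash\neg\beta$. For $O=\widetilde{\Box}_i$, (E) then follows from the inclusion in (1). For $O=\Box_i$, take the right alternative. There $m$ is not minimal, so (E) holds for $m$. By (1), we can choose $f(m')\in R_{\widetilde{\Box}_i}(f(n))\subseteq R_{\Box_i}(f(n))$. This gives (E) for $m'$, which carries no formula.

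Hence there is a path of realized branches. By (F), none of them contains any $n::\bot$, so neither does their union. Thus $\mathcal{T}$ is open.

**Completeness.** Let $\langle\mathcal{S},\Sigma,\prec\rangle$ be an open branch of $\mathcal{T}$. By fairness and Lemma 1, whenever the numerator of a rule holds on it, so does one of the alternatives, for suitable labels.

Let $W$ be the set of labels occurring in $\mathcal{S}$ or $\Sigma$, and put $V(n,p)=1$ exactly when $n::p\in\mathcal{S}$. By Lemma 1, $\langle W,\Sigma,V,\prec\rangle$ is a preferential Kripke model. In it, $R_O=\Sigma_O$ for every box $O$. We show by induction on the length of $\beta$ that $n::\beta\in\mathcal{S}$ implies $n\Vdash\beta$.

- For $\beta=p$, this is the definition of $V$. For $\beta=\neg p$, openness and Rule $(\bot)$ give $n::p\notin\mathcal{S}$, so $n\Vdash\neg p$.

- If $\beta$ is $\neg\neg\gamma$, $\gamma\wedge\delta$ or $\neg(\gamma\wedge\delta)$, the corresponding Boolean rule puts at $n$ shorter formulae that together imply $\beta$. They hold at $n$ by induction.

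- If $\beta=O\gamma$, then $m::\gamma\in\mathcal{S}$ for every $m\in R_O(n)$. If $\beta=\neg O\gamma$, then $m::\neg\gamma\in\mathcal{S}$ for some $m\in R_O(n)$. In both cases the induction hypothesis gives $n\Vdash\beta$.

Since $0::\alpha\in\mathcal{S}$, the formula $\alpha$ is satisfiable. □

### A.2 Proofs of Corollaries 1 and 2

**Corollary 1**: The proofs of Lemma 1 and of completeness apply unchanged to the reduced calculus. The proof of soundness uses only the alternative of $(\Diamond_i)$ that is retained. □

**Corollary 2**: The axioms are valid by Definition 2 and (1), and the rules preserve validity.

For the converse we use the canonical model theorem for normal multimodal logics [1, Section 4.2]. Take the maximal consistent sets as worlds, make an atom true at the sets containing it, and let $v\in R_O(w)$ mean $\{\beta\mid O\beta\in w\}\subseteq v$. The theorem states that every consistent formula belongs to some world, and that a formula holds at a world exactly when it belongs to it.

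These relations satisfy (1). The inclusion follows from $\Box_i\beta\to\widetilde{\Box}_i\beta$. If $R_{\widetilde{\Box}_i}(w)=\emptyset$, then $\widetilde{\Box}_i\bot\in w$, so $\Box_i\bot\in w$ and $R_{\Box_i}(w)=\emptyset$.

If $\alpha$ is not derivable, then $\neg\alpha$ holds at some world of the canonical model. The soundness argument in A.1 uses only the truth clauses of Definition 2 and property (1). It therefore applies to this model, and shows that any tableau for $\neg\alpha$ is open. By Theorem 1, $\neg\alpha$ is satisfiable in a preferential Kripke model, so $\alpha$ is not valid. □
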